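# Perpetual Drift of Interleaved Projected Gradient Descent for Safe Imitation Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the output-space guarantees of Cao and Borrelli for interleaved safe imitation learning extend neither to convergence of the weights nor to closed-loop safety. For every $\varepsilon>0$, we construct a linear plant and a two-layer policy, linear or tanh, for which their consistency assumptions hold with relative errors at most $\varepsilon$ and the training actions converge to the constrained optimum. For small constant step sizes, any safety budget tending to infinity, and an open set of safe initial policies, the hidden layer nevertheless rotates forever. A fraction at least $1-\varepsilon$ of the iterates violate the state constraint in closed loop, even when started at a training state. We also prove a matching upper bound on the drift. It holds for refreshed targets, arbitrary convex action sets, and nearly affine policies with a positive definite tangent kernel and a feasible initialization. In this class, training stays near its initialization for $\Theta((\eta LD)^{-2})$ iterations in the worst case, where $\eta$ is a small step size, $L$ the curvature of the policy, and $D$ the initial imitation error.

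## I. Introduction

Interleaved training [1] moves a safety filter from run time into training. Each imitation step is followed by a block of regression steps toward the filtered actions, and the network is then deployed without the filter. Under relative-error assumptions, Cao and Borrelli prove that the actions on the training states become feasible and end up within a bounded distance of the constrained optimum. An overparameterized network, however, can change without changing those actions. Moreover, if the demonstrations are unsafe, the imitation and safety steps keep undoing each other, and neither vanishes. We therefore ask: *once interleaved training has found a safe and optimal policy, does it keep it?*

Slow motion along a manifold of minimizers is well understood when it is driven by noise. It occurs over $\eta^{-2}$ iterations [2], [3], and in two-layer linear networks it can take the form of a rotational diffusion of the hidden layer [4]. The order of the updates also matters. Dherin [5] finds a Lie bracket in the modified equation of two consecutive gradient steps, and Beneventano [6] derives a drift along flat directions for SGD without replacement. Both analyses are local in time. Schliserman et al. [7] show that alternating projections onto two nonconvex tasks can fail to converge globally. The geometric mechanism we use is classical in robotics: under pseudoinverse control, a redundant manipulator need not return to its configuration when its end effector traces a closed loop [8].

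We show that interleaved training generates such loops by itself, with no noise and a fixed dataset, and we control their effect for all time. We obtain the following results.

- **A counterexample** (Theorem 2). For a two-layer network of any width $h\ge2$ and small step sizes, the assumptions of [1] hold and the training actions converge to the optimum. Yet the weights rotate forever, and most iterates are unsafe. This happens with fixed and with refreshed targets, even from a safe global optimum. For regularly decaying steps, the weights converge exactly when $\sum_t\eta_t^2<\infty$.
- **A matching upper bound** (Theorem 1 and Corollary 1). For nearly affine policies with a positive definite kernel, a feasible start, and refreshed targets, the weights move at most $O(D+LD^2\sum_t\eta_t^2)$. The action sets are arbitrary convex sets, and the assumptions on the policy concern only a ball around the initialization.
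- **A separation from penalty training.** On the same example, from a feasible start, the fused baseline of [1] with a large weight and a small step converges, and all its iterates are safe.

## II. Problem Formulation

We are given training states $x_1,\dots,x_N$, stacked demonstrations $\bar u$, and nonempty closed convex sets $\mathcal C(x_i)$ of safe actions, with product $\mathcal C$. Let $v(\theta)$ stack the actions $\pi_\theta(x_i)$. Write $G=Dv$ for its Jacobian and $H=GG^\top$ for the tangent kernel. The imitation and safety losses are
$$J(\theta)=\tfrac12\|v(\theta)-\bar u\|^2,\qquad \Phi(\theta)=\tfrac12\operatorname{dist}(v(\theta),\mathcal C)^2 .$$
We drop the factor $1/N$ used in [1], which only rescales the step sizes. Weights and outputs carry the Euclidean norm, and linear maps the operator norm.

With $v_t=v(\theta_t)$, iteration $t$ of [1, Algorithm 1] consists of one performance step and $K_t\ge1$ safety steps:
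$$\theta^{(0)}=\theta_t-\eta_tG(\theta_t)^\top(v_t-\bar u),\qquad \theta^{(k+1)}=\theta^{(k)}-\beta G(\theta^{(k)})^\top r_k,\qquad \theta_{t+1}=\theta^{(K_t)}. \tag{1}$$
The residual is $r_k=v(\theta^{(k)})-\hat u_k$. The target $\hat u_k$ is either *refreshed*, $\hat u_k=\Pi_{\mathcal C}v(\theta^{(k)})$, or *fixed*, $\hat u_k=\Pi_{\mathcal C}v(\theta^{(0)})$. Define
$$v^\star=\Pi_{\mathcal C}\bar u,\qquad \Delta=\bar u-v^\star,\qquad d_\star=\|\Delta\|,\qquad e_t=\|v_t-v^\star\|.$$
We call $\theta$ a *solution* if $v(\theta)=v^\star$. Every solution is a global optimum of the constrained imitation problem.

Theorem 1 of [1] concerns refreshed targets, bounded residuals, and $K_t\to\infty$. It assumes that a performance step changes the output by $-\alpha_t(v_t-\bar u)$ up to relative error $\kappa$, and a safety step by $-b_kr_k$ up to relative error $\kappa_S$. The coefficients $\alpha_t,b_k\le1$ are bounded away from zero. If $\kappa+\kappa_S<1$, it gives $\limsup_t e_t\le(\kappa+\kappa_S)d_\star/(1-\kappa-\kappa_S)$.

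We also allow decaying performance steps. A positive nonincreasing schedule is *admissible* if
$$\sum_t\eta_t=\infty,\qquad \sum_t\chi_t^2/\eta_t\le1,\qquad\text{where }\chi_t=1-\eta_{t+1}/\eta_t .$$
Constant schedules are admissible, and so is $(t+t_0)^{-p}$ for $0<p<1$ and large $t_0$. Admissibility implies $\chi_t\le\sqrt{\eta_0}$.

**Assumption 1 (Regular ball).** On a ball $\mathcal B$ of weights, $G$ is $L$-Lipschitz and $mI\preceq H\preceq MI$ with $m>0$. The safety step size satisfies $0<\beta\le1/M$.

## III. Drift Along the Solution Set

We first bound the motion that the training actions do not reveal, and then compute its leading term. Unless stated otherwise, the constants $C$ and $O(\cdot)$ in this section depend only on $m,M,\beta$.

A step $\theta^+=\theta-G(\theta)^\top g$ inside $\mathcal B$ satisfies
$$\|v(\theta^+)-v(\theta)+H(\theta)g\|\le\tfrac12LM\|g\|^2.$$
Refreshing a target can only shorten the residual. For both kinds of targets, therefore,
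$$\|r_{k+1}\|\le\rho\|r_k\|\quad\text{if } L\|r_k\|\le m,\qquad \rho=1-\beta m/2. \tag{2}$$

To remove the motion transverse to the solution set, we use a one-step analogue of the limit map in [3]:
$$\Psi(\theta)=\theta-G^\dagger(\theta)\,(v(\theta)-v^\star),\qquad G^\dagger=G^\top H^{-1}.$$
The map $G^\dagger$ is $O(L)$-Lipschitz, and $I-G^\dagger G=\Pi_{\ker G}$. Hence, for $\theta,\theta+p\in\mathcal B$,
$$\Psi(\theta+p)-\Psi(\theta)=\Pi_{\ker G(\theta)}\,p+O\big(L\|p\|^2+L\|p\|\,\|v(\theta)-v^\star\|\big). \tag{3}$$

### A. An Upper Bound

For general convex sets, the standard estimate only gives $e_t=O(\sqrt\eta)$ after the transient. Inserted in (3), it allows a drift of order $\eta^{3/2}$ per iteration. We obtain $\eta^2$ by also comparing consecutive iterations.

**Theorem 1 (Drift bound).** Let Assumption 1 hold on the ball of radius $\varrho$ about $\theta_0$. Suppose $v_0\in\mathcal C$, and put $D=\|v_0-\bar u\|$. Run (1) with refreshed targets, nondecreasing $K_t$, and an admissible schedule. There are $c_0,C_0>0$, depending only on $m,M,\beta$, such that if $LD\le c_0$ and $\eta_0\le c_0$, then
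$$\|\theta_T-\theta_0\|\le B_T:=C_0D+C_0LD^2\sum_{t<T}\eta_t^2\qquad\text{whenever }B_T\le\varrho .$$
If $\sum_t\eta_t^2<\infty$ and $B_\infty\le\varrho$, then $\theta_t$ converges to a solution.

*Proof.* Assume for now that the run stays in $\mathcal B$ up to time $T$. Write $G_t=G(\theta_t)$, $H_t=H(\theta_t)$, $p_t=\theta_{t+1}-\theta_t$, and $S_T=1+\sum_{t<T}\eta_t^2$. Feasibility of $v_0$ gives $e_0,d_\star\le D$.

*Step 1: the output error.* This step adapts the usual argument for feasibility updates [9] to a moving metric. We show by induction that
$$Q_t:=\langle v_t-v^\star,H_t^{-1}(v_t-v^\star)\rangle\le D^2/m .$$
This holds at $t=0$. Suppose it holds up to time $t$, so that $\|v_i-\bar u\|\le CD$ for $i\le t$.

Let $n_i=\operatorname{dist}(v_i,\mathcal C)$. By (2), $n_{i+1}\le\rho(n_i+CD\eta_i)$. Since $n_0=0$ and $\eta_{i+1}\ge\sqrt\rho\,\eta_i$ for small $c_0$, we obtain inductively
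$$n_t\le CD\eta_t,\qquad \|r_k\|\le CD\eta_t\rho^k\quad\text{in iteration }t. \tag{4}$$
These bounds also maintain the condition $L\|r_k\|\le m$ in (2). Iteration $t$ thus has length at most $CD\eta_t$. With $g_t=\eta_t(v_t-\bar u)+\beta\sum_{k<K_t}r_k$, it follows that
$$p_t=-G_t^\top g_t+O(LD^2\eta_t^2),\qquad v_{t+1}-v_t=-H_tg_t+O(LD^2\eta_t^2). \tag{5}$$

Convexity of $\mathcal C$ gives $\langle\Delta,v_t-v^\star\rangle\le d_\star n_t$ and $\langle r_k,v(\theta^{(k)})-v^\star\rangle\ge0$. Also $\|v(\theta^{(k)})-v_t\|\le CD\eta_t$. Hence
$$\langle g_t,v_t-v^\star\rangle\ge\eta_te_t^2-CD^2\eta_t^2 .$$
Combining this with (5) and $\|H_{t+1}^{-1}-H_t^{-1}\|\le CLD\eta_t$ yields
$$Q_{t+1}\le Q_t-(2-CLD)\eta_te_t^2+CD^2\eta_t^2\le Q_t-\eta_te_t^2+CD^2\eta_t^2 . \tag{6}$$
Because $e_t^2\ge mQ_t$, this closes the induction when $C\eta_0\le1$. Summing (6) gives
$$\sum_{t<T}\eta_te_t^2\le CD^2S_T. \tag{7}$$

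*Step 2: consecutive iterations.* After their performance steps, iterations $t+1$ and $t$ are at points that differ by
$$(I-\eta_tG_t^\top G_t)p_t+O\big(LD\eta_t\|p_t\|+D\eta_t\chi_t\big).$$
By (5), the component of $p_t$ in $\ker G_t$ is $O(LD^2\eta_t^2)$. The first term therefore has norm at most $(1-m\eta_t)\|p_t\|+CLD^2\eta_t^3$.

Next consider safety steps from two points $\theta,\theta'$ with residuals $r,r'$. Let $\bar G$ be the average Jacobian on the segment between them, so that $v(\theta)-v(\theta')=\bar G(\theta-\theta')$. Firm nonexpansiveness of $I-\Pi_{\mathcal C}$ gives $\langle r-r',\bar G(\theta-\theta')\rangle\ge\|r-r'\|^2$. Since $\beta\|\bar G\|^2\le1$,
$$\|\theta-\theta'-\beta\bar G^\top(r-r')\|\le\|\theta-\theta'\|.$$
Replacing $\bar G$ by the two actual Jacobians shows that the distance grows by a factor of at most $1+\beta L(\|r\|+\|r'\|)$.

By (4), the first $K_t$ steps of the two blocks together contribute a factor of at most $1+CLD\eta_t$. Any additional steps in iteration $t+1$ have total length at most $CD\eta_tj_t$, where $j_t=\rho^{K_t}$ if $K_{t+1}>K_t$ and $j_t=0$ otherwise. Monotonicity of $K_t$ gives $\sum_tj_t\le C$.

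Set $w_t=\|p_t\|/\eta_t$. Then $w_t\le CD$ and $w_{t+1}=\|p_{t+1}\|/\eta_t+\chi_tw_{t+1}$. For small $c_0$, the preceding estimates give
$$w_{t+1}\le(1-m\eta_t/2)\,w_t+CD(\eta_t^2+\chi_t+j_t).$$
We square this using $((1-q)w+b)^2\le(1-q)w^2+b^2/q$ with $q=m\eta_t/2$. The terms containing $j_t$ are bounded separately by $CD^2j_t$. The result is
$$w_{t+1}^2\le(1-m\eta_t/2)\,w_t^2+CD^2\big(\eta_t^3+\chi_t^2/\eta_t+j_t\big).$$
Summation and admissibility give
$$\sum_{t<T}\eta_tw_t^2\le CD^2S_T. \tag{8}$$

*Step 3: the drift.* We have $\|p_t\|e_t\le\eta_t(w_t^2+e_t^2)$. Thus (3), (5), (7), and (8) yield
$$\sum_{t<T}\|\Psi(\theta_{t+1})-\Psi(\theta_t)\|\le CLD^2S_T .$$
Since $\|\Psi(\theta_t)-\theta_t\|\le Ce_t\le CD$ and $LD\le1$, we get $\|\theta_T-\theta_0\|\le B_T/2$ for large $C_0$. The next iteration has length at most $CD\eta_T\le B_T/2$, so it stays in $\mathcal B$ if $B_T\le\varrho$. Induction on $T$ removes the initial assumption.

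If $\sum_t\eta_t^2<\infty$ and $B_\infty\le\varrho$, then $\Psi(\theta_t)$ converges. Inequality (6) and $\sum_t\eta_t=\infty$ give $e_t\to0$, so $\theta_t$ converges to a solution. ∎

### B. The Drift Field

Write $v^i$ for the scalar components of $v$. Let $\Sigma(\theta)$ solve the Lyapunov equation
$$H\Sigma+\Sigma H-\beta H\Sigma H=\Delta\Delta^\top,$$
and define
$$F(\theta)=-\Pi_{\ker G}\sum_{i,j}(H\Sigma)_{ij}\,\nabla^2v^i\,\nabla v^j. \tag{9}$$
For $0<\beta\le1/M$, the solution is $\Sigma=\beta\sum_{k\ge0}\Delta_k\Delta_k^\top$ with $\Delta_k=(I-\beta H)^k\Delta$. The equation remains nonsingular at $\beta=0$, where
$$\Sigma=\int_0^\infty\Delta(\tau)\Delta(\tau)^\top d\tau,\qquad \Delta(\tau)=e^{-\tau H}\Delta.$$
Thus $F$ depends continuously on $\beta\in[0,1/M]$ and on the first two derivatives of $v$.

**Proposition 1 (One iteration).** Let $v$ be $C^3$ and satisfy Assumption 1 on a ball about $\theta$. Consider an iteration $\theta\mapsto\theta^+$ with step $\eta$ and $K$ safety steps, in which every target equals $v^\star$. Suppose $\|v(\theta)-v^\star\|\le\gamma\eta$ and $\eta,\rho^K\le\gamma$, with $\gamma$ sufficiently small. Then
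$$\Psi(\theta^+)-\Psi(\theta)=\eta^2F(\theta)+O(\gamma\eta^2).$$
Here the constants also depend on $d_\star$, the radius of the ball, and bounds on the derivatives of $v$ up to order three.

*Proof.* Evaluate $G$ and $H$ at $\theta$. By (2), $\|r_k\|=O(\eta\rho^k)$, so the iteration stays within $O(\eta)$ of $\theta$. Taylor expansion gives
$$r_0=\eta H\Delta+O(\gamma\eta),\qquad r_{k+1}=(I-\beta H)r_k+O(\eta\|r_k\|).$$
Since $\|I-\beta H\|\le1-\beta m$, we obtain $\sum_{k<K}\|r_k-\eta H\Delta_k\|=O(\gamma\eta)$. The identity $\beta\sum_{j<k}H\Delta_j=\Delta-\Delta_k$ then gives
$$\theta^{(k)}-\theta=\eta G^\top\Delta_k+O(\gamma\eta)\qquad(0\le k\le K).$$
In particular, $\theta^+-\theta=O(\gamma\eta)$. Because $\Pi_{\ker G}G^\top=0$,
$$\Pi_{\ker G}(\theta^+-\theta)=-\beta\,\Pi_{\ker G}\sum_{k<K}\big(G(\theta^{(k)})-G\big)^\top r_k .$$
Expand $G(\theta^{(k)})-G$ to first order and insert the two approximations. Extending the sum to all $k$ costs $O(\rho^K\eta^2)$, so the right side equals $\eta^2F(\theta)+O(\gamma\eta^2)$. Now apply (3). ∎

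In output space, the performance step moves from $v^\star$ to about $v^\star+\eta H\Delta$. The safety block returns through the points $v^\star+\eta H\Delta_k$, which in general lie on a curve. The area of this loop enters (9) through the antisymmetric part of $H\Sigma$, which multiplies the Lie brackets of the fields $\nabla v^i$. A larger safety budget closes the loop more accurately, but does not remove its area.

## IV. Comparison with Fused Training

Gradient descent on a single penalized loss has no such drift. We record this standard consequence of the Polyak–Łojasiewicz inequality [10], [11] in the form we need.

**Proposition 2 (Finite fused path).** Let Assumption 1 hold on the ball of radius $\varrho$ about $\theta_0$, with $v_0\in\mathcal C$ and $D=\|v_0-\bar u\|$. Let $\lambda\ge0$, and suppose
$$R_\lambda:=\frac{2}{\sqrt m}\Big(D^2-d_\star^2+\frac{d_\star^2}{1+\lambda}\Big)^{1/2}<\varrho .$$
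Then gradient descent on $J+\lambda\Phi$ with a sufficiently small constant step converges along a path of length at most $R_\lambda$.

*Proof.* As a function of the output, the penalized loss is $1$-strongly convex, with minimum $\lambda d_\star^2/(2+2\lambda)$. Its excess $q(\theta)$ over this value therefore satisfies $\|\nabla q\|^2\ge2mq$. A small step gives $q(\theta^+)\le q(\theta)-\frac\eta2\|\nabla q\|^2$, and hence
$$\|\theta^+-\theta\|\le\sqrt{8/m}\,\Big(\sqrt{q(\theta)}-\sqrt{q(\theta^+)}\Big).$$
The lengths sum to at most $\sqrt{8q(\theta_0)/m}=R_\lambda$, which also keeps the run in the ball. ∎

## V. Application to a Tracking Problem

### A. Setup

For $a\in(0,1/24]$, $d>0$, and $\mu\ge3$, let
$$V=\begin{pmatrix}1&-a\\-a&1\end{pmatrix},\qquad \Delta=d\begin{pmatrix}3&1\\1&1\end{pmatrix},\qquad E=\begin{pmatrix}0&1\\-1&0\end{pmatrix},\qquad \mathbf 1=\begin{pmatrix}1\\1\end{pmatrix}.$$
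The state $x=(\xi,\zeta)$ consists of a periodic reference $\xi\in\mathbb R^2$ and a scalar tracking error $\zeta$. The input is $u\in\mathbb R^2$, and
$$\xi^+=(\xi_2,\xi_1),\qquad \zeta^+=\mu\zeta-\mathbf 1^\top(u-V\xi),\qquad \mathcal X=[0,1]^2\times[-1,1].$$
The filter uses the boxes
$$\mathcal C(x)=V\xi+\tfrac\mu2\zeta\mathbf 1-[0,\tfrac12]^2.$$
Every action in $\mathcal C(x)$ gives $\zeta^+\in[0,1]$. Thus $\mathcal X$ is control invariant and the filter is valid.

The training states are $x_1=((1,0),0)$ and $x_2=((0,1),0)$. We write stacked actions as $2\times2$ matrices with one column per state, and take $\bar u=V+\Delta$. Then $v^\star=V$ and $d_\star=\sqrt{12}\,d$. Under the optimal actions, the system alternates between $x_1$ and $x_2$, so the dataset contains the entire optimal trajectory.

Fix a width $h\ge2$ and a $C^3$ activation $\sigma$ with $\sigma(0)=0$ and $\sigma'(0)=1$, such as tanh. The policy is
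$$\pi_\theta(x)=X^\top\sigma_s(Y\xi+y\zeta),\qquad X,Y\in\mathbb R^{h\times2},\quad y\in\mathbb R^h,$$
where $\sigma_s(z)=\sigma(sz)/s$ and $\sigma_0(z)=z$. A value $s>0$ only sets the scale of the actions. Multiplying weights by $s$, actions by $s^2$, and step sizes by $s^{-2}$ gives the same run for the activation $\sigma$ itself.

The training output is $v=X^\top\sigma_s(Y)$. The vector $y$ receives no gradient, so we omit it when describing the training dynamics.

A policy is *safe* if it renders $\mathcal X$ invariant. It *fails* if its closed-loop trajectories from both training states leave $\mathcal X$. Fix $U_\star\in\mathbb R^{h\times2}$ with orthonormal columns, and define $\theta_\star$ by
$$X_\star=Y_\star=U_\star V^{1/2},\qquad y_\star=\mu X_\star\mathbf 1/\|X_\star\mathbf 1\|^2 .$$
For $s=0$, this is a solution, and it gives $\zeta^+=0$ at every state. By continuity, all policies near $\theta_\star$ are safe when $s$ is small.

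### B. Main Results

Let $F_0$ be the field (9) at $s=\beta=0$. Define
$$\mathcal O=\{(X,Y):X=Y=UV^{1/2},\ U^\top U=I\},\qquad \mathcal E=\tfrac12\|XX^\top-YY^\top\|^2 .$$
The imbalance $\mathcal E$ is conserved by gradient flows of the linear network [12]. The next result shows that the drift decreases it, and that the drift is a rotation on $\mathcal O$.

**Proposition 3 (An attracting rotation).**

(a) If $X^\top Y=V$ and $(X,Y)\notin\mathcal O$, then $\mathcal E>0$ and $\langle\nabla\mathcal E,F_0\rangle<0$.

(b) On $\mathcal O$, we have $F_0=\omega\,(X\Omega,Y\Omega)$, where
$$\Omega=V^{-1/2}EV^{1/2},\qquad \omega=a\,d^2\,\frac{(4+a)\sqrt{1-a^2}}{4-a^2}>0 .$$

*Proof.* For the linear network,
$$G^\top R=(YR^\top,XR),\qquad HR=X^\top XR+RY^\top Y.$$
The Hessian of $\langle R,v\rangle$ maps $(\dot X,\dot Y)$ to $(\dot YR^\top,\dot XR)$. Viewing $\Delta(\tau)$ as a $2\times2$ matrix and using $H\Delta(\tau)=-\Delta'(\tau)$, we obtain
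$$F_0=-\Pi_{\ker G}(XA,YB),\qquad A=-\int_0^\infty\Delta(\tau)\Delta'(\tau)^\top d\tau,\qquad B=-\int_0^\infty\Delta(\tau)^\top\Delta'(\tau)\,d\tau .$$
Integration gives $A+A^\top=B+B^\top=\Delta^2$.

We work in the basis $(1,-1)/\sqrt2$, $(1,1)/\sqrt2$. There $E$ is unchanged, $V=\operatorname{diag}(\nu_1,\nu_2)$ with $\nu_1=1+a$ and $\nu_2=1-a$, and
$$\Delta=d\begin{pmatrix}1&1\\1&3\end{pmatrix},\qquad \Delta^2V+V\Delta^2=4d^2\begin{pmatrix}1+a&2\\2&5-5a\end{pmatrix}\succ0 .$$

(a) Put $Z=XX^\top-YY^\top$. The gradient $\nabla\mathcal E=(2ZX,-2ZY)$ lies in $\ker G$. With $\Lambda=X^\top ZX-Y^\top ZY$, it follows that
$$2\mathcal E=\operatorname{tr}\Lambda,\qquad \langle\nabla\mathcal E,F_0\rangle=-\operatorname{tr}(\Delta^2\Lambda).$$
The matrix $\Gamma=(X-Y)^\top(X-Y)=X^\top X+Y^\top Y-2V$ is positive semidefinite and nonzero. Moreover,
$$\Lambda=(X^\top X)^2+(Y^\top Y)^2-2V^2=V\Gamma+\Gamma V+(X^\top X-V)^2+(Y^\top Y-V)^2 .$$
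Hence $\operatorname{tr}\Lambda\ge2\operatorname{tr}(V\Gamma)>0$ and $\operatorname{tr}(\Delta^2\Lambda)\ge\operatorname{tr}\big((\Delta^2V+V\Delta^2)\Gamma\big)>0$.

(b) On $\mathcal O$, the matrix $\Delta(\tau)$ has entries $e^{-(\nu_i+\nu_j)\tau}\Delta_{ij}$ and is symmetric. Thus $A=B$, and
$$A_{ij}=\sum_l\Delta_{il}\Delta_{jl}\frac{\nu_j+\nu_l}{\nu_i+\nu_j+2\nu_l},\qquad A_{21}-A_{12}=ad^2\Big(\frac1{2+a}+\frac3{2-a}\Big).$$
Since $\Omega_{12}-\Omega_{21}=2/\sqrt{1-a^2}$, the stated $\omega$ makes $R=A+\omega\Omega$ symmetric. Therefore
$$-(XA,XA)=\omega(X\Omega,X\Omega)-G^\top R .$$
The first term lies in $\ker G$, because $\Omega^\top V+V\Omega=0$. The second is orthogonal to $\ker G$. ∎

**Theorem 2 (Perpetual drift).** Fix $\varepsilon\in(0,1)$, $h$, and $\sigma$. There are $a,\mu,\beta_0$, and for every $d>0$ there is $\delta>0$, with the following property. Let $s\in[0,\delta]$, $0<\beta\le\beta_0$, and $K_t\to\infty$. Take any admissible schedule whose $\eta_0$ is small enough in terms of these data. Then, for every $\theta_0$ within $\delta$ of $\theta_\star$, with fixed or refreshed targets:

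1. The initial policy is safe, the run is bounded, and $v_t\to v^\star$. The relative-error conditions of Sec. II hold with $\alpha_t=2\eta_t$, $b_k=2\beta$, and $\kappa,\kappa_S\le\varepsilon$.
2. Let $\varphi_t=\omega\sum_{i<t}\eta_i^2$. While $\varphi_t\le2\pi$, both $X_t$ and $Y_t$ are within $\varepsilon$ of $U_\star e^{\varphi_tE}V^{1/2}$.
3. The weights converge if and only if $\sum_t\eta_t^2<\infty$. If this sum diverges, then
$$\liminf_{T\to\infty}\ \frac{\sum_{t<T:\ \pi_{\theta_t}\text{ fails}}\eta_t^2}{\sum_{t<T}\eta_t^2}\ \ge\ 1-\varepsilon .$$
4. If $v_0\in\mathcal C$, then fused training from $\theta_0$, with any sufficiently large $\lambda$ and a correspondingly small step, converges and produces only safe policies.

*Proof.* Choose $a\le\min\{1/24,2\varepsilon/3\}$, and choose $\mu\ge3$ with $2\arccos(1-3/\mu)<\pi\varepsilon$. The remaining constants are chosen in this order:

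- first, a compact neighborhood $\mathcal N$ of $\mathcal O$, tolerances $\varepsilon_1,\ell,\iota$, and $\beta_0\le1/4$, all independent of $d$;
- next, $\delta$, given $d$;
- last, $\gamma\le1$ and then $\eta_0\le\gamma$, given $\beta$ and $(K_t)$.

Write $W=v-V$, and let $W_+$ and $W_-$ be its entrywise positive and negative parts in the original basis.

*Step 1: signs of the output errors.* A step $\theta^+=\theta-G(\theta)^\top g$ changes the output by exactly $-\bar Hg$. Here $\bar H=\bar G\,G(\theta)^\top$, and $\bar G$ is the average Jacobian along the step.

On $\mathcal O$ with $s=0$, the kernel is $H_\star R=VR+RV$. Its diagonal entries equal $2$, and it couples outputs in a common row or column with coefficient $-a$. For small $\mathcal N$, small $s$, and short steps, $\|\bar H-H_\star\|\le a$. Outputs that share neither a row nor a column share no weights, so the corresponding entries of $\bar H$ vanish exactly. Consequently,
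$$\|\bar H-2I\|\le3a,\qquad I-\beta\bar H\ \text{ is entrywise nonnegative with positive diagonal}. \tag{10}$$
The first bound gives the relative errors in part 1. It also gives Assumption 1 with $m=1$ and $M=3$ on balls in $\mathcal N$, so we take $\rho=1-\beta/2$.

Suppose for now that the run stays in $\mathcal N$ and that $\|W\|\le\min\{d/6,1/2\}$. Then $\Pi_{\mathcal C}(V+W)=V-W_-$.

A performance step adds $\eta_t\bar H(\Delta-W)$ to $W$. By (10), this increment has norm at most $11d\eta_t$, and each of its entries is at least $d\eta_t$.

A refreshed safety step maps $W$ to $-W_-+(I-\beta\bar H)W_+$. With fixed targets, $r_0=W_+$ and $r_{k+1}=(I-\beta\bar H)r_k\ge0$. In both cases, $W_-$ never exceeds its value at the start of the block, strict positivity of $W$ is preserved, and $\|r_{k+1}\|\le\rho\|r_k\|$.

It follows that $W$ is strictly positive from the first time $t$ with $d\sum_{i<t}\eta_i>\|W_0\|$ onward. From then on, every target equals $v^\star$. Also, $n_t=\|(W_t)_+\|$ satisfies
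$$n_{t+1}\le\rho^{K_t}(n_t+11d\eta_t). \tag{11}$$
Thus $\|W\|\le2\|W_0\|+O(d\eta_0/\beta)$ at every step. Since $\|W_0\|=O(\delta)$, small $\delta$ and $\eta_0$ maintain the assumed bound on $\|W\|$ and keep all steps short.

*Step 2: the transient.* Choose $t_0$ such that $\rho^{K_t}\le\gamma/(4+88d)$ for all $t\ge t_0$. For $\eta_0\le1/4$ we have $\eta_{t+1}\ge\eta_t/2$, so (11) gives
$$\frac{n_{t+1}}{\eta_{t+1}}\le\frac12\,\frac{n_t}{\eta_t}+\frac\gamma4\qquad(t\ge t_0).$$
Since $n_{t_0}/\eta_{t_0}\le2^{t_0}/\eta_0$, we have $n_t\le\gamma\eta_t$ after $O(t_0+\log(1/(\gamma\eta_0)))$ iterations. Together with Step 1, this yields a time $t_1$ such that, while the run stays in $\mathcal N$,
$$W_t>0,\qquad e_t\le\gamma\eta_t,\qquad \rho^{K_t}\le\gamma\qquad(t\ge t_1). \tag{12}$$
This time satisfies $d\sum_{t<t_1}\eta_t\le\|W_0\|+o(1)$ as $\eta_0\to0$.

In weight space, performance step $t$ has length at most $7d\eta_t$. By (11), the following block has length at most
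$$\sqrt3\,\beta\sum_{k<K_t}\rho^k(n_t+11d\eta_t)\le4(n_t+11d\eta_t-n_{t+1}).$$
The total length up to $t_1$ is therefore at most $55\|W_0\|+o(1)$. For small $\delta$ and $\eta_0$, the run stays as close to $\theta_\star$ as we wish until $t_1$. In addition, $\varphi_{t_1}\to0$ as $\eta_0\to0$.

*Step 3: trapping.* Let $\psi_t=\Psi(\theta_t)$. By (12), Proposition 1 applies for $t\ge t_1$ while the run is near $\mathcal O$. The field $F/\omega$ does not depend on $d$, and it converges to $F_0/\omega$ uniformly on $\mathcal N$ as $(s,\beta)\to0$. Given $\iota$, our order of choices therefore ensures
$$\|\psi_{t+1}-\psi_t-\eta_t^2F_0(\psi_t)\|\le\iota\,\omega\eta_t^2,\qquad \|\psi_t-\theta_t\|\le\iota . \tag{13}$$
By (12) and the smallness of $s$, it also ensures that $\|X^\top Y-V\|\le\iota$ at $\psi_t$.

Consider the set
$$\mathcal T=\{(X,Y)\in\mathcal N:\ \mathcal E\le2\ell,\ \|X^\top Y-V\|\le\iota\}.$$
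By Proposition 3(a) and compactness, $\mathcal T$ shrinks to $\mathcal O$ as $\ell,\iota\to0$. For the same reasons, for fixed $\ell$ there is $c_\ell>0$ such that, for all small $\iota$,
$$\langle\nabla\mathcal E,F_0\rangle\le-c_\ell\,\omega\qquad\text{on }\mathcal T\cap\{\mathcal E\ge\ell\}.$$
For small $\iota$ and $\eta_0$, (13) then shows that $\mathcal E(\psi_t)$ decreases whenever it lies in $[\ell,2\ell]$, and that it cannot jump across this interval. Step 2 gives $\mathcal E(\psi_{t_1})<\ell$.

By induction, $\psi_t\in\mathcal T$ for all $t\ge t_1$. Each iteration has length $O(\eta_t)$, so the run never leaves $\mathcal N$. Now (11) and (12) give $e_t\to0$, which completes part 1.

*Step 4: rotation.* For small $\ell$ and $\iota$, Proposition 3(b) and (13) give
$$\|\psi_{t+1}-\psi_t-(\varphi_{t+1}-\varphi_t)\,\psi_t\Omega\|\le\varepsilon_1(\varphi_{t+1}-\varphi_t),\qquad \operatorname{dist}(\psi_t,\mathcal O)\le\varepsilon_1,$$
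where $\Omega$ multiplies both blocks on the right. This is an approximate Euler scheme for $d\psi/d\varphi=\psi\Omega$. The solutions of that equation in $\mathcal O$ are $X=Y=Ue^{\varphi E}V^{1/2}$.

By the discrete Gronwall inequality, for each $t'\ge t_1$ there is a matrix $U$ with orthonormal columns such that
$$X_t,\ Y_t=Ue^{(\varphi_t-\varphi_{t'})E}V^{1/2}+O(\varepsilon_1+\omega\eta_0^2)\qquad\text{if }0\le\varphi_t-\varphi_{t'}\le2\pi . \tag{14}$$
The implied constant is absolute. Taking $t'=t_1$ and using Step 2 proves part 2.

If $\sum_t\eta_t^2<\infty$, then $\psi_t$ converges by (13), and so does $\theta_t$. Otherwise, (14) shows that $X_t$ is approximately negated after every half turn, so it does not converge.

*Step 5: the closed loop.* Under $\pi_{\theta_t}$,
$$\frac{\partial\zeta^+}{\partial\zeta}=\mu-\langle X_t\mathbf 1,y_\star\rangle+O(\delta)\qquad\text{uniformly on }\mathcal X .$$
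Along the exact rotation in (14), the inner product equals $\mu'\cos(\varphi_t-\varphi')$ for some phase $\varphi'$. Its amplitude satisfies $0\le\mu'\le\|V^{1/2}\mathbf 1\|\,\|y_\star\|=\mu$. For small $\varepsilon_1,\delta,\eta_0$, we therefore have $\partial\zeta^+/\partial\zeta\ge2$ on $\mathcal X$ whenever $\cos(\varphi_t-\varphi')\le1-3/\mu$.

Every such policy fails. Indeed, $W_t>0$ gives $\zeta^+<0$ at both training states. The slope bound then gives $\zeta^+\le2\zeta$ for $\zeta\in[-1,0]$ at both values of the reference. The tracking error thus becomes negative and at least doubles in magnitude at each step, until it leaves $[-1,1]$.

Suppose $\sum_t\eta_t^2=\infty$. Split the times $t\ge t_1$ into consecutive shortest windows over which $\varphi_t$ advances by at least $2\pi$. In each window, the phases not shown to fail lie in an arc of length less than $\pi\varepsilon$. The increments $\omega\eta_t^2$ at those times sum to at most $\pi\varepsilon+2\omega\eta_0^2\le2\pi\varepsilon$. This proves part 3.

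Finally, for $v_0\in\mathcal C$, the length $R_\lambda$ in Proposition 2 tends to zero as $\delta\to0$ and $\lambda\to\infty$. The fused run thus remains in the safe neighborhood of $\theta_\star$, which proves part 4. ∎

For a constant step and $\varepsilon<1/2$, the refreshed run satisfies every hypothesis of [1, Theorem 1], and its outputs converge exactly to the optimum. Yet the failing iterates have lower density at least $1-\varepsilon$. This holds for the logarithmic safety schedule of [1] and for every faster one.

For $d>1/4$, some safety mechanism is necessary in this example, since the demonstration at $x_1$ gives $\zeta^+=-4d$. The fused penalty provides one: its small bias is absorbed by the margin in the state constraint.

### C. Tightness

**Corollary 1 (Worst-case horizon).** Fix $m=1$, $M=3$, a sufficiently small $\beta$, and a nondecreasing sequence $K_t\to\infty$. Use refreshed targets and a constant step $\eta$. Consider instances with $v_0\in\mathcal C$ and $\|v_0-\bar u\|=D$ that satisfy Assumption 1 on the ball of radius $1/(10L)$ about $\theta_0$. There are $c,C>0$, depending only on $\beta$, such that for $0<LD\le c$ and all sufficiently small $\eta$:

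- every run stays in the ball for the first $c(\eta LD)^{-2}$ iterations;
- some run that starts at a solution leaves the ball within $C(\eta LD)^{-2}$ iterations.

*Proof.* The first claim follows from Theorem 1.

For the second, replacing $v(\theta)$ by $v(L\theta)/L$ and dividing $\bar u$ and $\mathcal C$ by $L$ rescales a run without changing $H$ or the step sizes. It therefore suffices to treat $L=1$. Apply Theorem 2 with $\varepsilon=1/10$, $h=2$, $s=0$, $\theta_0=\theta_\star$, and $d=D/\sqrt{12}$.

The Jacobian of $X^\top Y$ is $1$-Lipschitz. Within distance $1/10$ of $\theta_\star$, the singular values of $X$ and $Y$ lie in $[0.87,1.13]$, so $I\preceq H\preceq3I$. By part 2 of Theorem 2, $X_t$ is close to $-X_\star$ at time $\lceil\pi/(\omega\eta^2)\rceil=O((\eta D)^{-2})$. ∎

## VI. Conclusion

The output-space analysis of interleaved training cannot be extended to convergence of the weights or to closed-loop safety by reducing its relative errors to any fixed positive level, enlarging the safety budget, or choosing a smaller constant step. In the regime of Theorem 1, the accumulated drift is governed by $\sum_t\eta_t^2$, and our example attains that order. The example uses a fixed dataset that leaves a feedback gain unconstrained, a smooth network without biases, and an initialization near a chosen safe policy. We have not shown the same behavior for ReLU networks, random initialization, or training that keeps collecting on-policy data.
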